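# The limits of additive approximation in multi-stage stochastic capacity planning

Claude

*Autonomous unpublished manuscript*

**Abstract**

Huang and Ahmed (2009) showed that multi-stage stochastic capacity planning can be solved in polynomial time to within an additive gap of $W$, the sum of the first-stage resource prices. We study how far this guarantee can be improved in their generic model, with nonnegative costs, an explicit scenario tree and data encoded in binary. For any fixed number $I\ge2$ of resources and any fixed number $T\ge2$ of stages, the threshold is one half. A gap of $(1/2+\epsilon)W$ is attainable in polynomial time for each fixed $\epsilon>0$, and a gap of $(1/2-\epsilon)W$ is not, unless P = NP. When the number of stages is part of the input, the original guarantee is optimal for every fixed $I\ge4$. No polynomial time algorithm then attains $(1-\epsilon)W$, unless $\mathrm{NP}\subseteq\mathrm{DTIME}(\nu^{O(\log\log\nu)})$. Both lower bounds hold for every fixed positive vector of first-stage prices.

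**Key words:** multi-stage stochastic programming, capacity planning, additive approximation, hardness of approximation.

## 1 Introduction

Capacity is usually bought in whole units, so planning it over a scenario tree is a large integer program. Ahmed and Sahinidis (2003) gave an asymptotically optimal heuristic for a related model with fixed charges. Huang and Ahmed (2009) then proved that the linear relaxation of a generic model with integer purchases can be rounded at an extra cost of at most $W$, the price of one unit of each resource in the first stage. This bound does not depend on the tree, the demands or the technology.

Later work has carried their analysis to other models. Basciftci et al. (2019) treat plans with one revision date per resource, and Yu and Shen (2024) give asymptotically optimal algorithms under risk aversion. To our knowledge, no published work either lowers the coefficient of $W$ in the generic model or shows that it cannot be lowered for a fixed number of resources. An integrality gap example would not settle this, since an algorithm need not compare its solution with the linear relaxation.

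With arbitrarily many resources, a single period already contains set cover, so hardness is to be expected. With a fixed number of resources, each period alone is solvable by the algorithm of Lenstra (1983), and the difficulty must come from the tree. Exact algorithms for tree-structured integer programs need bounded coefficients, at least in the scenario blocks (cf. Cslovjecsek et al. (2021, 2025), Ligthart (2026)). For large coefficients, the closest result we know is that of Eisenbrand and Rothvoß (2009). Building on Lagarias (1985), they proved that exact optimization over a mixing set with arbitrary capacities is NP-hard. That problem amounts to minimizing a weighted sum of rounding errors of linear functions of one variable.

This paper determines the best coefficient of $W$ in two regimes. When the numbers of resources and stages are both fixed and at least two, it is $1/2$, assuming P ≠ NP. We give the algorithm in Sections 3 and 4 and the matching lower bound in Section 5. With four or more resources and an unrestricted horizon, it is $1$, assuming that NP has no algorithms of running time $\nu^{O(\log\log\nu)}$ on inputs of length $\nu$. This is proved in Section 6. Under the latter assumption, allowing long horizons thus doubles the unavoidable error.

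## 2 Model development

### 2.1 The multi-stage model

The scenario tree $\mathcal T$ has $N$ nodes, $T$ stages and root $1$. Node $n$ has stage $t_n$, probability $p_n>0$, parent $a(n)$, root path $\mathcal P(n)$ and subtree $\mathcal T(n)$. There are $I$ resources. Let $X_n$ be the vector of installed capacities at node $n$, with $X_{a(1)}=0$, and let $y_n$ be the allocation vector. In these variables, model (16)–(20) of Huang and Ahmed (2009) reads

$$\min\quad f(X,y)=\sum_{n\in\mathcal T}p_n\left(a_n^\top(X_n-X_{a(n)})+b_n^\top y_n\right)\tag{1}$$

$$\text{s.t.}\quad A_ny_n\le X_n,\quad B_ny_n\ge d_n,\quad y_n\ge0,\quad X_n\ge X_{a(n)}\qquad\forall\,n\in\mathcal T,\tag{2}$$

$$X_n\in\mathbb Z^I\qquad\forall\,n\in\mathcal T.\tag{3}$$

All data are rational, encoded in binary and listed node by node. We assume that the problem is feasible and that $a_n,b_n\ge0$. As in the original model, the matrices may depend on the node and have entries of either sign.

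Let $v^{MS}$ be the optimal value, and let $v^{LP}$ be the optimal value without (3). The *gap* of a feasible solution is $f(X,y)-v^{MS}$. We write

$$W=\sum_{i=1}^Ia_{i1},\qquad r(z)=\lceil z\rceil-z .$$

The benchmark is the following result, established in the proof of Theorem 6 of Huang and Ahmed (2009).

**THEOREM 1 (Huang and Ahmed)** *A feasible solution of cost at most $v^{LP}+W$ can be found in polynomial time.*

### 2.2 Instances with prescribed utilization

Both lower bounds use one family of instances. Suppose that each node of a scenario tree is given a nonempty rational polytope $\mathcal Y_n\subseteq[0,U]^I$, described by inequalities, and vectors $\pi_n,\rho_n\ge0$, with $\rho_1=0$. A *plan* is a pair $(X,Y)$ with $X$ integral, $X_n\ge X_{a(n)}$ and $X_n\ge Y_n\in\mathcal Y_n$ for all $n$. Its *excess* is

$$\Phi(X,Y)=\sum_{n\in\mathcal T}\left(\pi_n^\top(X_n-Y_n)+\rho_n^\top(X_n-X_{a(n)})\right).\tag{4}$$

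Every term is nonnegative. The weights $\pi_n$ penalize idle capacity and the weights $\rho_n$ penalize purchases.

**LEMMA 1** *One can construct in polynomial time an instance of (1)–(3) whose prices satisfy*

$$p_na_n=\rho_n+\sum_{m\in\mathcal T(n)}\pi_m\tag{5}$$

*and for which $v^{MS}=UW+\min\Phi$, the minimum being over all plans.*

**PROOF.** Let $y_n=(Y_n,Y_n')$ and $A_ny_n=Y_n$. Use $B_ny_n\ge d_n$ to impose $Y_n\in\mathcal Y_n$ and $Y_n+Y_n'=U\mathbf 1$. Give $Y_n$ cost zero and $Y_n'$ cost $\pi_n/p_n$. By (5), the acquisition cost is $\sum_n\pi_n^\top X_n+\sum_n\rho_n^\top(X_n-X_{a(n)})$. Since $\sum_n\pi_n=a_1$, the allocation cost is $UW-\sum_n\pi_n^\top Y_n$. □

## 3 An approximation algorithm

In this section and the next, $I$, $T$ and an integer $E\ge2$ are fixed. We assume $W>0$, since otherwise Theorem 1 gives an optimal solution.

Consider a random point on the segment between two nearly optimal fractional solutions. A capacity that varies widely along the segment has a mean rounding error of about one half. A capacity that has the same integer value at both ends has none. We shall build a short list of capacity values that covers a segment on which almost all capacities, by weight, are of these two kinds.

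### 3.1 Candidate values

Let $s_n$ be the vector of slacks in the constraints (2) of node $n$. An optimal dual solution of the linear relaxation gives vectors $\lambda_n\ge0$ such that, identically in $(X,y)$,

$$f(X,y)=v^{LP}+\sum_{n\in\mathcal T}g_n,\qquad g_n=\lambda_n^\top s_n(X_{a(n)},X_n,y_n).\tag{6}$$

Set $\Delta=W/(EN)$. Let $\Gamma\subset\mathbb Z_+$ be finite and contain $0$. A *$\Gamma$-restriction* at node $n$ consists of the constraints (2) of that node together with

$$g_n\le k\Delta,\qquad X_{in}=X_{i,a(n)}\ \ (i\in Z),\qquad l_i\le X_{in}\le u_i\ \ (i=1,\dots,I),\tag{7}$$

for some $k\in\{0,\dots,EN\}$, $Z\subseteq\{1,\dots,I\}$, $l_i\in\Gamma$ and $u_i\in\Gamma\cup\{\infty\}$. The variables are real.

A *rooted subtree* is a nonempty set of nodes closed under taking parents. A *$\Gamma$-system* on a rooted subtree selects one $\Gamma$-restriction at each of its nodes.

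The *canonical point* of a feasible system is defined from the root downward. We take $X_n$ lexicographically smallest among the solutions that agree with the values chosen at the ancestors of $n$. Once $X_n$ is fixed, the subtrees of its children are independent. Hence the canonical point, with a suitable $y$, solves the system.

Let $\mathcal C(\Gamma)$ be the set of all coordinates of canonical points of feasible $\Gamma$-systems on rooted subtrees with at most $T(I+2)^T$ nodes. The number of these systems is polynomial in $N$ and $|\Gamma|$, and each canonical point is found by a constant number of linear programs. Thus $\mathcal C(\Gamma)$ is computable in polynomial time. Also, $\Gamma\subseteq\Gamma'$ implies $\mathcal C(\Gamma)\subseteq\mathcal C(\Gamma')$.

The next lemma shows that small subtrees suffice. It applies, stage by stage, the familiar link between Helly's theorem and lexicographic optimization (cf. Amenta (1994)).

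**LEMMA 2** *Every coordinate of the canonical point $\bar X$ of a feasible $\Gamma$-system on the whole tree belongs to $\mathcal C(\Gamma)$.*

**PROOF.** Fix a node $n$ and order the coordinates of $(X_m)_{m\in\mathcal P(n)}$ from the root downward. Let $\mathcal L$ be the set of such path vectors that are lexicographically smaller than that of $\bar X$. This set is convex. Call a rooted subtree $F\supseteq\mathcal P(n)$ *sufficient* if no solution of the restrictions on $F$ has its path vector in $\mathcal L$. The canonical point on a sufficient subtree agrees with $\bar X$ on $\mathcal P(n)$.

For $t=1,\dots,T$ we construct rooted subtrees $\mathcal P(n)\subseteq S_t\subseteq F_t$ such that $F_t$ is sufficient and $S_t$ contains all nodes of $F_t$ of stage at most $t$. Start with $S_1=\mathcal P(n)$ and $F_1=\mathcal T$.

Given $S_t$ and $F_t$, call $m\in F_t\setminus S_t$ a *frontier node* if its parent lies in $S_t$. Consider the following convex sets of capacity vectors on $S_t$:

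- the vectors that extend to a solution of the restrictions on $S_t$ and have their path vector in $\mathcal L$;
- for each frontier node $m$, the vectors that extend to a solution of the restrictions on $F_t\cap\mathcal T(m)$.

Their intersection is empty, because $F_t$ is sufficient. By Helly's theorem, some subfamily of at most $I|S_t|+1$ sets has empty intersection. Add the frontier nodes of this subfamily to $S_t$, and delete the subtrees of all other frontier nodes from $F_t$. The resulting $S_{t+1}$ and $F_{t+1}$ have the required properties, and $|S_{t+1}|\le(I+2)|S_t|$. Finally $S_T=F_T$ is sufficient and has at most $T(I+2)^T$ nodes. □

### 3.2 Sampling a segment

The segments may be exponentially long. We need a small sample that works for all of them.

**LEMMA 3** *Given an integer $\Lambda\ge E$, one can list in time polynomial in $E$ and $\log\Lambda$ a probability distribution on rationals $u\in[0,1]$ such that*

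$$\mathbb E\,r(\beta+\alpha u)\le\frac12+\frac5E\qquad\text{for all real }\alpha,\beta\text{ with }E\le|\alpha|\le\Lambda .$$

**PROOF.** Choose $q$ uniformly among the first $\lceil2E^3\log_2(2E\Lambda)\rceil$ primes that are at least $E$. Let $u=k/q$, with $k$ uniform in $\{0,\dots,q-1\}$.

Fix $\alpha$ and $\beta$. For each $q$ put $Q=\lfloor q/E\rfloor$. Dirichlet's approximation theorem gives coprime integers $e,d$ with $1\le d\le Q$ and $|d\alpha/q-e|\le1/(Q+1)$. Hence $|d\alpha-eq|<E$, which forces $e\ne0$.

If $d\le E$, then $q$ divides a nonzero integer at distance less than $E$ from one of $\alpha,2\alpha,\dots,E\alpha$. There are at most $2E^2$ such integers, and each has at most $\log_2(2E\Lambda)$ prime factors. This case therefore has probability at most $1/E$.

Suppose $d>E$. Split the values of $k$ into blocks of $d$ consecutive integers. The values left over form a fraction at most $1/E$. Within a block, the numbers $\beta+\alpha k/q$ differ by less than $1/d$ from numbers $z_0+je/d$, $j=0,\dots,d-1$. In some order, the latter have rounding errors $r_0+j/d$, where $0\le r_0<1/d$. A displacement of less than $1/d$ increases an error of at least $1/d$ by less than $1/d$. The total error in the block is thus at most

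$$1+\sum_{j=1}^{d-1}\frac{j+2}{d}\le\frac d2+\frac52 .$$

The mean over a block is at most $1/2+3/E$. The two exceptional cases add at most $2/E$. □

### 3.3 The algorithm

**Algorithm 1**

1. Solve the linear relaxation and obtain (6).
2. Set $\Gamma_0=\{0\}$. For $s=0,\dots,E-1$, obtain $\Gamma_{s+1}$ by adding to $\Gamma_s$ all nonnegative integers within distance $E+1$ of $\mathcal C(\Gamma_s)$.
3. Apply Lemma 3 with $\Lambda=E+\lceil\max\mathcal C(\Gamma_E)\rceil$. Let $V$ consist of the integers $\lceil(1-u)c+uc'\rceil$, where $c,c'\in\mathcal C(\Gamma_E)$ and $u$ is in the support of the distribution.
4. Return a cheapest solution of (1)–(3) with all capacities in $V$.

Step 2 has a constant number of polynomial time rounds. Step 4 is a dynamic program on the tree with $|V|^I$ states per node, in which each allocation cost is a linear program. The algorithm therefore runs in polynomial time, although the exponent grows very quickly with $I$, $T$ and $E$.

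## 4 Analysis of the approximation algorithm

Fix an optimal solution $(X^*,y^*)$. Let $Z_1=\emptyset$, and for $n\ne1$ let $Z_n=\{i:X^*_{in}=X^*_{i,a(n)}\}$. Call $X$ *conforming* if $X_{in}=X_{i,a(n)}$ whenever $i\in Z_n$.

**LEMMA 4** *There are weights $w_{in}\ge0$ with sum $W$ such that every conforming $X$ has acquisition cost $\sum_{i,n}w_{in}X_{in}$.*

**PROOF.** Fix $i$ and call a node $n$ *active* if $i\notin Z_n$. For an active node $n$, let $D(n)$ be the set of active nodes whose nearest active proper ancestor is $n$. Put

$$w_{in}=p_na_{in}-\sum_{m\in D(n)}p_ma_{im},$$

and put $w_{in}=0$ at the other nodes. Collecting terms gives the cost formula, and the weights telescope to $a_{i1}$.

Suppose $w_{in}<0$. The optimal solution buys at least one unit of resource $i$ at every node of $D(n)$. Buy one unit fewer at each of these nodes, and one more at $n$. No installed capacity decreases and the cost falls, a contradiction. □

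**THEOREM 2** *The solution returned by Algorithm 1 has gap at most $(1/2+7/E)W$. Hence, for fixed $I$, $T$ and $\epsilon>0$, a gap of at most $(1/2+\epsilon)W$ is attainable in deterministic polynomial time.*

**PROOF.** Let $g_n^*$ be the value of $g_n$ at the optimal solution. By (6) and Theorem 1, $0\le g_n^*\le W$. For $s=0,\dots,E$, define a $\Gamma_s$-system on $\mathcal T$ as follows. In (7), take $k=\lceil g_n^*/\Delta\rceil$ and $Z=Z_n$. Take $l_i$ and $u_i$ to be the tightest permitted bounds that $X^*_{in}$ satisfies.

The optimal solution solves this system. Let $X^s$ be the canonical point, and let $y^s$ complete it to a solution. Then $X^s$ is conforming, its coordinates lie in $\mathcal C(\Gamma_s)$ by Lemma 2, and (6) gives

$$f(X^s,y^s)\le v^{LP}+\sum_n(g_n^*+\Delta)=v^{MS}+W/E.\tag{8}$$

We now use a shifting argument, as in Hochbaum and Maass (1985). The $E$ sets $\Gamma_{s+1}\setminus\Gamma_s$ are disjoint. So for some $s<E$, the pairs $(i,n)$ with $X^*_{in}\in\Gamma_{s+1}\setminus\Gamma_s$ have total weight at most $W/E$. Fix this $s$. Every other pair is of one of two kinds.

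(a) $X^*_{in}\in\Gamma_s$. Both bounds then equal $X^*_{in}$, so $X^s_{in}=X^{s+1}_{in}=X^*_{in}$ is an integer.

(b) $X^*_{in}\notin\Gamma_{s+1}$. Then $|X^*_{in}-X^s_{in}|>E+1$ by Step 2. If $X^*_{in}>X^s_{in}$, the integer $\lceil X^s_{in}+E\rceil$ lies in $\Gamma_{s+1}$ and is at most $X^*_{in}$. It is therefore at most $X^{s+1}_{in}$. If $X^*_{in}<X^s_{in}$, then in the same way $X^{s+1}_{in}\le\lfloor X^s_{in}-E\rfloor$. In both cases $E\le|X^{s+1}_{in}-X^s_{in}|\le\Lambda$.

Draw $u$ as in Lemma 3 and let $(X,y)=(1-u)(X^s,y^s)+u(X^{s+1},y^{s+1})$. This point satisfies (2) and the cost bound (8). The rounded point $(\lceil X\rceil,y)$ is feasible and conforming, and its capacities lie in $V$. By Lemma 4, rounding adds $\sum w_{in}r(X_{in})$ to the cost. Pairs of kind (a) add nothing, and Lemma 3 applies to pairs of kind (b). Thus

$$\mathbb E\,f(\lceil X\rceil,y)\le v^{MS}+\frac WE+\frac WE+\left(\frac12+\frac5E\right)W .$$

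Step 4 returns a solution at least as cheap as every one of these rounded points. □

## 5 A lower bound for two periods

We next show that one half cannot be improved. A first-stage purchase will encode an assignment to many variables in one integer, as in the reductions of Lagarias (1985) and Eisenbrand and Rothvoß (2009). The constant comes from the identity $r(z)+r(-z)=1$, valid for every $z\notin\mathbb Z$.

### 5.1 Linear forms modulo one

We use the following theorem of Håstad (2001). Fix a prime $q$ and $\eta>0$. Given a list of congruences $c_1z_{v_1}+c_2z_{v_2}+c_3z_{v_3}\equiv e\pmod q$, it is NP-hard to distinguish the case in which some assignment satisfies a fraction at least $1-\eta$ from the case in which every assignment satisfies a fraction at most $1/q+\eta$.

Guruswami and Raghavendra (2009) proved an analogue over the integers and the reals. We need a version modulo one that tolerates small errors, and derive it directly.

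**LEMMA 5** *Fix an integer $K\ge2$ and a prime $q>K$, and let $\tau=1/(17\,q\,K!)$. Consider lists of affine forms $\ell(\theta)=c^\top\theta-e/q$ on $\mathbb R^\nu$, with $c$ and $e$ integral and $\|c\|_1\le6Kq$. It is NP-hard to distinguish the following cases.*

*(Yes) For some $z\in\{0,\dots,q-1\}^\nu$, a fraction at least $1-1/K$ of the values $\ell(z/q)$ are integers.*

*(No) For every $\theta\in\mathbb R^\nu$, a fraction at most $3/K$ of the values $\ell(\theta)$ are within $2\tau$ of an integer.*

**PROOF.** Apply Håstad's theorem with $\eta=1/K$ and coefficients in $\{0,\dots,q-1\}$. For each congruence define

$$\varphi_0=\sum_{j=1}^3c_j\theta_{v_j}-e/q,\qquad\varphi_j=q\theta_{v_j}\quad(j=1,2,3).$$

List the $K^4$ forms $\sum_{j=0}^3k_j\varphi_j$ with $k_j\in\{0,\dots,K-1\}$. If $z$ satisfies the congruence, all of them are integers at $z/q$. This gives the Yes case.

For the No case, fix $\theta$, put $D=K!$, and let $m_v$ be an integer nearest to $Dq\theta_v$. Call a congruence *heavy* if more than a fraction $1/K$ of its forms are within $2\tau$ of an integer. For each $j$, two of these forms then differ only in $k_j$. The difference in $k_j$ divides $D$, so $D\varphi_j$ is within $4D\tau$ of an integer.

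It follows that $Dq\varphi_0$ is within $4Dq\tau$ of a multiple of $q$. It is also within $12Dq\tau$ of the integer $\sum_jc_jm_{v_j}-De$. Since $16Dq\tau<1$, that integer is a multiple of $q$. As $D$ is invertible modulo $q$, the assignment $z_v\equiv D^{-1}m_v$ satisfies every heavy congruence. At most a fraction $1/q+\eta\le2/K$ of the congruences are therefore heavy, and the others contribute at most $1/K$. □

### 5.2 The reduction

**THEOREM 3** *Fix $I\ge2$, $T\ge2$, a positive rational vector $\bar a$ and $\delta\in(0,1/4)$. Given a number $v_0$ and an instance with $I$ resources, $T$ stages and $a_1=\bar a$, it is NP-hard to distinguish*

$$v^{MS}\le v_0+\delta W\qquad\text{from}\qquad v^{MS}\ge v_0+(1/2-\delta)W .$$

*Hence, unless P = NP, no polynomial time algorithm guarantees a gap of $(1/2-\epsilon)W$ on these instances, for any fixed $\epsilon>0$.*

**PROOF.** We use Lemma 1, with $v_0=UW$. It suffices to treat $T=2$, since further stages can be appended with $\mathcal Y_n=\{0\}$ and $\pi_n=\rho_n=0$.

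*Construction.* Take $K\ge3/\delta$ and a list of $M$ forms from Lemma 5. Put $\gamma=\min_i\bar a_i/K$ and $\omega_i=\bar a_i-\gamma$. Let $G$ be a multiple of $q$ with $G\ge12KqW/(\gamma\tau)$. For real $\xi$, a form $\ell$ and a sign $\sigma=\pm1$, define

$$\theta_v(\xi)=\frac{\xi}{qG^v}\quad(v=1,\dots,\nu),\qquad h_{\ell\sigma}(\xi)=H+\sigma\,\ell(\theta(\xi))-\tau .$$

Here $H$ is an integer large enough that $h_{\ell\sigma}\ge G^{\nu+1}$ on $[0,G^{\nu+1}]$ for all $\ell$ and $\sigma$. Each $h_{\ell\sigma}$ is affine, with slope at most $\gamma\tau/W$ in absolute value.

The root has $\mathcal Y_1=\{0\}$ and $\pi_1=0$. It has $2MI$ equally likely children $n=(i,\ell,\sigma)$. Let $i^+$ be the cyclic successor of $i$ in $\{1,\dots,I\}$. The polytope $\mathcal Y_n$ is the segment

$$Y_{i^+}=\xi,\qquad Y_i=h_{\ell\sigma}(\xi),\qquad0\le\xi\le G^{\nu+1},$$

with all other coordinates zero. The nonzero weights are $\pi_{in}=\omega_i/(2M)$ and $\pi_{i^+n}=\rho_{i^+n}=\gamma/(2M)$. By (5), $a_1=\bar a$. All numbers have polynomial length.

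*Yes case.* Let $\xi=\sum_vz_vG^v$. Modulo one, $\theta_v(\xi)$ differs from $z_v/q$ by at most $2/G$, because the digits above position $v$ contribute integers. So if $\ell(z/q)$ is an integer, then $\ell(\theta(\xi))$ is within $12Kq/G\le\tau$ of an integer. In that case $r(h_{\ell\sigma}(\xi))\le2\tau$ for both signs.

Buy $\xi$ units of every resource at the root. At node $(i,\ell,\sigma)$, use the point of $\mathcal Y_n$ with parameter $\xi$ and raise resource $i$ to $\lceil h_{\ell\sigma}(\xi)\rceil$. The excess is at most $(2\tau+1/K)W\le\delta W$.

*No case.* Fix a plan and a resource $i$, and let $\xi_0=X_{i^+,1}$. If node $(i,\ell,\sigma)$ uses parameter $\xi$, its capacity of resource $i^+$ is at least $\max\{\xi,\xi_0\}$. Its contribution to (4) is therefore at least

$$\frac1{2M}\Big(\gamma|\xi-\xi_0|+\omega_i\,r(h_{\ell\sigma}(\xi))\Big).$$

Take a form for which $\ell_0=\ell(\theta(\xi_0))$ is farther than $2\tau$ from every integer. We claim that its two nodes together contribute at least $\omega_i/(2M)$. This is clear if either node has $|\xi-\xi_0|\ge W/\gamma$. Otherwise, at each node, $h_{\ell\sigma}(\xi)-H$ lies in $[\sigma\ell_0-2\tau,\sigma\ell_0]$. This interval contains no integer, so the two rounding errors sum to at least $r(\ell_0)+r(-\ell_0)=1$.

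A fraction at least $1-3/K$ of the forms qualify. Summing over forms and resources gives

$$\Phi\ge\tfrac12(1-3/K)(1-1/K)W\ge(1/2-\delta)W .$$

For the last assertion, take $\delta<\epsilon/2$. In the Yes case, such an algorithm returns a cost below $v_0+(1/2-\delta)W$, which is impossible in the No case. □

### 5.3 Estimating the value of multi-stage stochastic programming

In the two-stage model of Huang and Ahmed, all nodes of a period must have the same capacities. Let $v^{TS}$ be its optimal value. They use bounds on $\mathrm{VMS}=v^{TS}-v^{MS}$ to decide whether the multi-stage model is worth solving. Our results determine how narrow such bounds can be.

**COROLLARY 1** *Fix $I\ge2$, $T\ge2$ and $\epsilon>0$. An interval of length $(1/2+\epsilon)W$ containing the VMS can be computed in polynomial time. An interval of length $(1/2-\epsilon)W$ cannot, unless P = NP.*

**PROOF.** The two-stage model has $IT$ integer variables. A mixed-integer linear program with a fixed number of integer variables is solvable in polynomial time (Lenstra (1983)). So $v^{TS}$ can be computed exactly, and Theorems 2 and 3 apply to $v^{MS}$. □

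## 6 A lower bound for long horizons

Widely varying capacities lose only one half on average. To force a loss near $W$, we must put the weight on capacities whose requirement is either an integer or slightly above it. We first build a tree of linear equations in which it is hard to make the outputs vanish. We then charge nearly a full unit of every resource for each nonzero output.

### 6.1 Register trees

A *register tree* is a scenario tree with four real registers at each node. At the root they hold $(1,0,0,0)$. Every other node *writes* one register and *keeps* its parent's values in the rest. A write is either free or a prescribed rational linear combination of the kept registers. All nodes of a stage write the same register. The value written at a leaf is its *output*.

An *execution* assigns real values to all registers in accordance with these rules. Its *score* is the probability that the output is zero. We describe register trees as randomized procedures, in which a random choice is a branching into equally likely children. A free write may thus depend on earlier choices but not on later ones.

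The basic procedure tests whether the ratio of two registers is an integer, up to denominators with small prime factors. It views the ratio as a two-digit number and evaluates the digits in a small random base, as in a Reed–Solomon code of degree one.

Let $K_l=2^{2^l+l+2}$, so that

$$l^2K_l\le2^lK_l=K_{l-1}^2\qquad(l\ge4).\tag{9}$$

Given integers $3\le l_0\le L$, define $\mathrm{Test}_l(s,z)$ for $l_0\le l\le L$ as follows.

- If $l=l_0$, choose $j\in\{0,\dots,K_{l_0}^2-1\}$ at random and write the output $z-js$.
- If $l>l_0$, write a free value $y$. Then choose $j\in\{0,\dots,l^2-1\}$ at random, write $z'=z-(K_l-j)y$, and run $\mathrm{Test}_{l-1}(s,z')$.

Four registers suffice, because those holding $z$ and $y$ can be reused in the recursive call. Put $\chi=K_{l_0}^{-2}$. Let $\mathcal O$ be the ring of rationals whose denominators have all prime factors below $L^2$.

**LEMMA 6** *Let $s\ne0$.*

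*(i) If $z/s\in\{0,\dots,K_l^2-1\}$, then $\mathrm{Test}_l(s,z)$ has an execution of score $\chi$ in which every written value has absolute value at most $K_l^2|s|$.*

*(ii) Every execution has score at most $\chi$. If $z/s\notin\mathcal O$, every execution has score at most $\chi/l_0$.*

**PROOF.** (i) For $l=l_0$, exactly one choice of $j$ gives output zero. For $l>l_0$, let $\zeta=z/s$ and take $y=s\lfloor\zeta/K_l\rfloor$. Then $z'/s=(\zeta\bmod K_l)+j\lfloor\zeta/K_l\rfloor$ is a nonnegative integer below $l^2K_l$. Apply (9) and induction.

(ii) In the last step, at most one choice of $j$ gives zero, and none does if the current ratio is outside $\mathcal O$. Now let $l>l_0$, and suppose that $z'/s\in\mathcal O$ for two choices $j\ne j'$. Subtracting gives $(j-j')y/s\in\mathcal O$. Since $|j-j'|<L^2$, we get $y/s\in\mathcal O$, and hence $z/s\in\mathcal O$. So a ratio outside $\mathcal O$ enters $\mathcal O$ at level $l$ with probability at most $1/l^2$. Finally, $\sum_{l>l_0}l^{-2}\le1/l_0$. □

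We use the PCP theorem (Arora and Safra (1998), Arora et al. (1998)) in the following form. For every $\eta>0$ there are a constant $k$ and a polynomial time map from 3SAT formulas to lists of constraints, each on $k$ Boolean variables. If the formula is satisfiable, some assignment satisfies all the constraints. Otherwise every assignment satisfies a fraction at most $\eta$.

The last step of the next proof substitutes a linear system into its own outputs. This kind of self-composition is standard for nearest codeword problems (cf. Arora et al. (1997)).

**LEMMA 7** *Fix $\delta\in(0,1)$. From a 3SAT formula of length $\nu$, one can construct in time $\nu^{O(\log\log\nu)}$ a register tree and an integer $R$ with the following properties.*

*(Yes) If the formula is satisfiable, some execution with all values in $[-R,R]$ has score at least $1-\delta$.*

*(No) Otherwise every execution has score at most $\delta$.*

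*The depth of the tree is at most logarithmic in its number of nodes.*

**PROOF.** Apply the PCP theorem with $\eta=\delta^2/4$. We may assume that each constraint is individually satisfiable, since otherwise the formula is known to be unsatisfiable.

A *pattern* is a constraint together with a satisfying assignment of its $k$ variables. Let $\kappa\in[2^{-k},1]$ be the number of constraints divided by the number of patterns. In the Yes case, some assignment agrees with a fraction $\kappa$ of the patterns. In the No case, each assignment agrees with a fraction at most $\eta\kappa$.

Fix an integer $l_0\ge2^k/\eta$. Let there be $J$ Boolean variables. Assign to them the first $J$ primes $q_v$ that exceed $J$, and let $Q$ be the product of these primes. Let $L\ge l_0$ be least with $K_L^2>Q$. Then $L=O(\log J)$. After adding unused variables if necessary, we have $L^2\le J$. Every element of $\mathcal O$ then has a well-defined residue modulo each $q_v$.

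Each pattern has a modulus $m$, the product of the primes of its variables. It also has a residue $e\in\{0,\dots,m-1\}$, congruent modulo each of these primes to the bit that the pattern assigns. Define $\mathrm{Block}(s)$ as follows.

1. Write a free value $z$.
2. Choose a pattern at random and write $z'=(z-es)/m$.
3. Run $\mathrm{Test}_L(s,z')$.

Put $\alpha=\kappa\chi$, which is bounded below by a positive constant. We analyze one block with $s\ne0$.

In the Yes case, choose $\zeta\in\{0,\dots,Q-1\}$ whose residues modulo the primes $q_v$ form a satisfying assignment, and write $z=s\zeta$. For the patterns that agree with this assignment, $z'/s\in\{0,\dots,Q-1\}$ and Lemma 6(i) applies. For the other patterns, set all later free values in the block to zero. The score is at least $\alpha$, and all written values have absolute value at most $2K_L^2|s|$.

In the No case, fix any $z$. If $z/s\notin\mathcal O$, no pattern gives $z'/s\in\mathcal O$. If $z/s\in\mathcal O$, set variable $v$ to $1$ when $z/s\equiv1\pmod{q_v}$, and to $0$ otherwise. Since $z/s=e+mz'/s$, every pattern with $z'/s\in\mathcal O$ agrees with this assignment. By Lemma 6(ii), the score is at most

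$$\eta\kappa\chi+\chi/l_0\le2\eta\alpha .$$

The register tree runs $t=\lceil1/(\delta\alpha)\rceil$ blocks in sequence. The first has input $s=1$, and each later block takes the previous output as its input.

In the Yes case, use the execution above whenever the input is nonzero, and write only zeros when the input is zero. The final output is nonzero with probability at most $(1-\alpha)^t\le1/(1+t\alpha)\le\delta$. We may take $R=(2K_L^2)^t$.

In the No case, a final output of zero requires some block to turn a nonzero input into zero. This has probability at most $2\eta\alpha t\le4\eta/\delta=\delta$.

A block has depth $O(L)$ and at most $\nu^{O(1)}(L!)^2$ nodes. Since $L=O(\log\nu)$ and $t$ is bounded, the size is $\nu^{O(\log\log\nu)}$. Every second stage of a test branches, which gives the depth claim. □

### 6.2 The reduction

Each register will be stored as a capacity. Capacities cannot decrease, so every write moves the stored value into a new, higher range.

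**THEOREM 4** *Fix $I\ge4$, a positive rational vector $\bar a$ and $\epsilon>0$. Unless $\mathrm{NP}\subseteq\mathrm{DTIME}(\nu^{O(\log\log\nu)})$, no polynomial time algorithm guarantees a gap of $(1-\epsilon)W$ on instances with $I$ resources and $a_1=\bar a$. This holds even if $T=O(\log N)$ and the prices are positive, deterministic and nonincreasing in time.*

**PROOF.** Take a rational $\delta$ with $0<\delta<\min\{\epsilon,1\}/5$, and a register tree from Lemma 7.

*Construction.* Add $I-4$ further registers, which start at zero and are kept throughout the register tree. Below each leaf, append a path with two nodes for each $i=1,\dots,I$:

- a *copy node*, which copies the output into a new output register other than $i$;
- a *meter for $i$*, which writes register $i$ freely.

Use the same registers on all of these paths. The result is our scenario tree, with $N$ nodes and $T$ stages.

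Let $t_{in}$ be the last stage on $\mathcal P(n)$ at which register $i$ is written. The root counts as writing every register. For a large integer $M$, chosen below, represent a register value $\xi_{in}$ by

$$Y_{in}=M(2Rt_{in}+\xi_{in}).\tag{10}$$

The polytope $\mathcal Y_n$ is defined through (10) by the bounds $|\xi_{in}|\le R$ for all $i$, together with the following conditions.

- At the root, the registers have their initial values.
- At a node with a prescribed write, the equation of that write holds among the registers of that node.
- At a meter for $i$ with output register $o$,

$$\delta\,|\xi_{on}|/R\le M\xi_{in}\le\delta.\tag{11}$$

The equations $\xi_{in}=\xi_{i,a(n)}$ for kept registers involve two nodes, so they cannot be part of $\mathcal Y_n$. The weights will enforce them approximately.

Put $\mu=\delta\min_i\bar a_i/T$ and $\omega_i=\bar a_i-\mu T\ge(1-\delta)\bar a_i$. Let $\pi_{in}=(\mu+\omega_i)p_n$ if $n$ is a meter for $i$, and $\pi_{in}=\mu p_n$ otherwise. Let $\rho_{in}=\mu p_n$ if $n$ keeps register $i$, and $\rho_{in}=0$ otherwise. By (5),

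$$a_{in}=\mu(T-t_n+1)+\mu\,[\,n\text{ keeps }i\,]+\omega_i\,[\,t_n\le\text{the stage of the meters for }i\,],$$

where brackets denote indicators. These prices are positive, depend only on the stage and never increase. Also $a_1=\bar a$.

*Yes case.* Extend the execution from Lemma 7 along the appended paths. At a meter for $i$, set $\xi_{in}=0$ if the output is zero, and $\xi_{in}=\delta/M$ otherwise. Define $Y$ by (10) and let $X=\lceil Y\rceil$.

A write increases $t_{in}$ and so cannot decrease $Y_{in}$. Thus $(X,Y)$ is a plan. Nothing is bought for a kept register, so the $\rho$ terms in (4) vanish. The weights $\mu p_n$ on idle capacity contribute at most $I\mu T\le\delta W$. The weights $\omega_ip_n$ contribute only where the output is nonzero, for a total of at most $\delta W$. Hence $\Phi\le2\delta W$.

*No case.* We show that every plan has $\Phi\ge(1-3\delta)W$. We may assume $\Phi\le W$. Define $\xi$ from $Y$ by (10), and let $p_{\min}=\min_np_n$. If $n$ keeps register $i$, then

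$$|Y_{in}-Y_{i,a(n)}|\le(X_{in}-Y_{in})+(X_{in}-X_{i,a(n)})+(X_{i,a(n)}-Y_{i,a(n)}).$$

Each term on the right has weight at least $\mu p_{\min}$ in (4). Therefore

$$|\xi_{in}-\xi_{i,a(n)}|\le\frac{W}{\mu p_{\min}M}.\tag{12}$$

Let $\mathcal Z$ be the set of meters at which $\xi_{on}=0$ exactly. Consider the linear system in $D=IN$ unknowns that consists of all the equations of an execution, together with $\xi_{on}=0$ for $n\in\mathcal Z$. Our $\xi$ satisfies the equations for kept registers up to the error (12), and all the others exactly. Clear denominators in the prescribed writes, and let $G\ge1$ bound the absolute values of all coefficients. Neither $D$ nor $G$ depends on $M$ or on the plan. We choose

$$M=1+\left\lceil\frac{(D+1)!\,G^D\,W}{\mu p_{\min}}\right\rceil .$$

Suppose that the system is inconsistent. Take a maximal set of equations with linearly independent left-hand sides. Some further equation contradicts them. By Cramer's rule, an integer combination of these at most $D+1$ equations, with multipliers of absolute value at most $D!\,G^D$, has left-hand side zero and a nonzero integer right-hand side. Evaluating it at $\xi$ and using (12) shows that this integer has absolute value below $1$, a contradiction.

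The system therefore has an exact solution. This gives an execution of the original register tree whose output is zero at every leaf above a node of $\mathcal Z$. By Lemma 7, for each $i$, the meters for $i$ that lie in $\mathcal Z$ have total probability at most $\delta$.

At every other meter for $i$, (11) gives $0<M\xi_{in}\le\delta$. As $X_{in}$ is an integer, $X_{in}-Y_{in}\ge1-\delta$ there. Hence

$$\Phi\ge(1-\delta)^2\sum_i\omega_i\ge(1-3\delta)W .$$

*Conclusion.* The number $M$ has length polynomial in the encoding length of the register tree. So Lemma 1 produces the instance in time $\nu^{O(\log\log\nu)}$. In the Yes case, an algorithm with gap $(1-\epsilon)W$ returns a cost of at most $UW+(1-\epsilon+2\delta)W$. This is less than $UW+(1-3\delta)W$, which is a lower bound on every cost in the No case. The algorithm would thus decide 3SAT in time $\nu^{O(\log\log\nu)}$. □

## 7 Summary of contributions

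We have determined, in two regimes, the infimum of the constants $c$ for which a gap of $cW$ is attainable in polynomial time.

| Resources | Stages | Threshold | Upper bound | Lower bound | Assumption |
|---|---|---|---|---|---|
| fixed $I\ge2$ | fixed $T\ge2$ | $1/2$ | Theorem 2 | Theorem 3 | P ≠ NP |
| fixed $I\ge4$ | part of the input | $1$ | Huang and Ahmed | Theorem 4 | $\mathrm{NP}\not\subseteq\mathrm{DTIME}(\nu^{O(\log\log\nu)})$ |

In the first regime, the same threshold governs the width of efficiently computable bounds on the VMS. In the second, no polynomial time method improves on the worst-case constant of Huang and Ahmed's rounding scheme.

These are worst-case statements about the generic model, and we do not claim the lower bounds for its semiconductor special case. The hard instances use very large capacities. This is unavoidable for fixed $I$, since dynamic programming solves instances with polynomially bounded capacities exactly. Algorithm 1 serves to locate the threshold and is not a practical method.

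Two questions remain open. For two or three resources and an unrestricted horizon, we know only that the threshold lies between $1/2$ and $1$, assuming P ≠ NP. We also do not know whether the assumption in Theorem 4 can be weakened to P ≠ NP.
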